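\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Missing-covariate bias in trial generalization:\\ a proof by one reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the result of a randomized trial is extended to a target population,
leaving out an effect modifier can bias the estimate. Colnet, Josse,
Varoquaux and Scornet found this bias in closed form for a linear conditional
treatment effect and Gaussian covariates with a common covariance matrix.
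Their proof rests on the formula for conditional means of a Gaussian vector.
This note proves their theorem without that formula. One exponential
reweighting of the trial gives a population that yields the same data as the
target, and in which the missing covariates are harmless. An estimator cannot
tell the two populations apart, so its bias is the difference between their
average effects, which is read off from their mean vectors.
\end{abstract}

\section{Introduction}

\paragraph*{Context}
The participants of a randomized controlled trial (RCT) rarely resemble the
population to be treated. Their average treatment effect (ATE) can be adjusted
with a sample from that population, but a standard adjustment uses only the
covariates recorded in both sources. Theorem~1 of \citet{cjvs}, hereafter
CJVS, gives the asymptotic bias caused by dropping the others. It is the basis
of their sensitivity analysis.

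\paragraph*{Prior work}
The closest argument is the original one (CJVS, Appendix~C.1). It splits the
conditional effect into observed and missing parts, quotes the Gaussian
conditional mean of the missing covariates in the trial, and integrates it over
the target. More general bias identities are due to \citet{chernozhukov},
\citet{huang} and \citet[Lemma~4.5]{asiaee}. They involve conditional laws or
conditional means given the observed covariates, which must still be evaluated
to reach the formula of CJVS. That linear effect modification gives a bias of
the form ``coefficient times remaining imbalance'' appears in \citet{nguyen}
and \citet{wang}.

The ingredients used below are classical. Exponential reweighting goes back to
\citet{esscher} and underlies entropy balancing \citep{hainmueller}. It is well
known to translate a Gaussian law; see \citet{lee} for a recent use in a
sensitivity model. The way selection on some Gaussian coordinates moves the
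means of the others is the subject of the selection formulas of \citet{pearson}
and \citet{aitken}. Comparing two models that generate the same data is a
standard device of identification theory.

\paragraph*{Contributions}
The contribution is the way these ingredients are combined to prove the theorem
of CJVS. The conditional distribution of the missing covariates is never
computed, and a single construction gives both the value of the bias and the
reason why it does not depend on the estimator. The only Gaussian fact used is
the moment generating function. Section~\ref{sec:setting} fixes the setting and
Section~\ref{sec:bias} states the theorem. Its whole proof is
Section~\ref{app:main}; the other two appendices only comment on the
hypotheses.

\section{Problem setting: from a trial to a target population}
\label{sec:setting}

\subsection{Notations}
An individual has covariates $X\in\R^p$, a treatment $A\in\{0,1\}$, integrable
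potential outcomes $Y(0),Y(1)$ and an outcome $Y=Y(A)$. Put $D=Y(1)-Y(0)$.
A \emph{population} is a joint law of these variables. Let $P$ be the target
population and $P_1$ the trial population, with expectations $\E$ and $\E_1$.
The estimand is $\tau=\E[D]$. In CJVS, $P_1=P(\,\cdot\mid S=1)$ for a
participation indicator $S$. This is allowed here, but not required.

The data are $n$ draws of $(X,A,Y)$ from $P_1$ and $m$ draws of $X$ from $P$,
all independent, with some covariates unrecorded. The index set $obs$ lists the
covariates recorded in both samples, and $mis$ is its complement.

\subsection{Identifiability}
Let $Z$ be a subvector of $X$, and write $h_Z(Z)=\E_1[D\mid Z]$.

\begin{definition}[Ignorable population]
A population $Q$ is $Z$-ignorable if the law of $Z$ under $Q$ is absolutely
continuous with respect to its law under $P_1$, and $\E_Q[D\mid Z]=h_Z(Z)$.
\end{definition}

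If $Q$ is $Z$-ignorable and gives $Z$ the same law as $P$ does, then
\begin{equation}\label{eq:adjust}
\E_Q[D]=\E[h_Z(Z)]=:\tau_Z .
\end{equation}
For $Z=X_{obs}$, this is the quantity that CJVS call $\tau_{obs}$.

\subsection{Estimation procedures}
A procedure \emph{trained on $Z$} sees only $(Z,A,Y)$ in the trial and $Z$ in
the target sample. It is expected to recover the ATE whenever adjusting for $Z$
is enough.

\begin{definition}[No asymptotic bias]\label{def:unbiased}
A procedure trained on $Z$ has no asymptotic bias if, for every $Z$-ignorable
population $Q$ giving $Z$ the same law as $P$ does, its expectation tends to
$\E_Q[D]$ as $n,m\to\infty$.
\end{definition}

By \eqref{eq:adjust}, this asks no more than convergence of the expectation to
$\tau_Z$. Under the identifiability assumptions of CJVS, $\tau_X=\tau$. For
$Z=X_{obs}$, convergence to $\tau_{obs}$ is the property that they use in the
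last step of their proof. Their example is the G-formula,
\[
\hat\tau_{G,n,m}=\frac1m\sum_{i=n+1}^{n+m}
\bigl(\hat\mu_{1,n}(Z_i)-\hat\mu_{0,n}(Z_i)\bigr),
\]
where the sum runs over the target sample and the $\hat\mu_{a,n}$ are fitted on
the trial. Section~\ref{app:g} checks that it qualifies.

\section{Bias from missing covariates under a linear conditional effect}
\label{sec:bias}

\subsection{Model and hypotheses}

\begin{assumption}[Common linear effect]\label{a:linear}
There is $\delta\in\R^p$ such that, under both $P$ and $P_1$, $D$ is square
integrable and has conditional mean $\ip{\delta}{X}$ given $X$.
\end{assumption}

\begin{assumption}[Common covariance]\label{a:gauss}
$X\sim\N(\mu,\Sigma)$ under $P$, $X\sim\N(\mu_{RCT},\Sigma)$ under $P_1$, and
the block $\Sigma_{obs,obs}$ is invertible.
\end{assumption}

Recall that $\N(\nu,\Sigma)$ is the law with moment generating function
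$t\mapsto\exp\bigl(\ip{t}{\nu}+\tfrac12\ip{t}{\Sigma t}\bigr)$ on $\R^p$. The
full matrix $\Sigma$ may be singular.

The hypotheses of CJVS imply both assumptions. Their outcome model is
$Y=g(X)+A\ip{X}{\delta}+\varepsilon$, with Gaussian noise and conditional effect
$\ip{\delta}{X}$. The baseline $g$ cancels in $D$, which gives
Assumption~\ref{a:linear} under $P$. It then holds under $P_1$, because they
assume that $D$ is independent of $S$ given $X$, and their positivity condition
gives $P(S=1)>0$. Assumption~\ref{a:gauss} is their Assumption~7, together with
the invertibility needed to write their formula.

\subsection{Main result}

\begin{theorem}[CJVS, Theorem~1]\label{th:main}
Let Assumptions~\ref{a:linear} and~\ref{a:gauss} hold. Put
$\Delta=\mu-\mu_{RCT}$ and
\[
B=-\sum_{j\in mis}\delta_j
\bigl(\Delta_j-\Sigma_{j,obs}\Sigma_{obs,obs}^{-1}\Delta_{obs}\bigr).
\]
Then $\tau_{obs}-\tau=B$, and every procedure $\hat\tau_{n,m,obs}$ trained on
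$X_{obs}$ that has no asymptotic bias in the sense of
Definition~\ref{def:unbiased} satisfies
\[
\lim_{n,m\to\infty}\E[\hat\tau_{n,m,obs}]-\tau=B .
\]
\end{theorem}

The proof is in Section~\ref{app:main}.

\paragraph{Comment on the argument}
Weighting the trial by $e^{\ip{v}{X}}$ moves its mean by $\Sigma v$. If $v$ is
supported on $obs$, adjustment for $X_{obs}$ handles this shift exactly. Just
one such $v$ reproduces the observed shift $\Delta_{obs}$. The estimator
therefore corrects for the shift $\Sigma v$ when the true shift is $\Delta$, and
errs by $\ip{\delta}{\Sigma v-\Delta}$, which is $B$.

The original proof is also short on the page, but it leaves its Gaussian content
to the quoted conditional-mean formula. That formula is usually proved by block
inversion of $\Sigma$, or by constructing a regression residual and showing that
it is independent of $X_{obs}$. Neither step occurs here: the Gaussian content
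is one quotient of moment generating functions, written out in \eqref{eq:tilt}.

\paragraph{Why allow two separate populations?}
If $P_1=P(\,\cdot\mid S=1)$ is taken literally, Assumption~\ref{a:gauss} forces
$\Delta=0$, and so $B=0$ (Section~\ref{app:hyp}). A nonzero bias requires the
two-population reading, which CJVS also mention. The proof below makes no use of
this degeneracy. It covers both readings and every $\Delta\in\R^p$.

\section*{Conclusion}
In the Gaussian model, the observed covariates cannot distinguish the target
from an exponentially reweighted trial, and the missing-covariate bias is the
gap between the ATEs of these two populations. This proves the theorem of CJVS
for any number of missing covariates, any baseline $g$ and any procedure with no
asymptotic bias. Like the original, the argument relies on a linear conditional
effect and a common covariance matrix.

\appendix
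\begin{center}{\Large\textbf{Supplementary information}}\end{center}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Define $v\in\R^p$ by $v_{obs}=\Sigma_{obs,obs}^{-1}\Delta_{obs}$ and
$v_{mis}=0$, so that
\[
(\Sigma v)_{obs}=\Delta_{obs}
\qquad\text{and}\qquad
B=\ip{\delta}{\Sigma v-\Delta}.
\]
Let $Q$ have density $w=e^{\ip{v}{X}}/\E_1[e^{\ip{v}{X}}]$ with respect to
$P_1$. For all $t\in\R^p$,
\begin{equation}\label{eq:tilt}
\E_Q\bigl[e^{\ip{t}{X}}\bigr]
=\frac{\E_1[e^{\ip{t+v}{X}}]}{\E_1[e^{\ip{v}{X}}]}
=\exp\Bigl(\ip{t}{\mu_{RCT}+\Sigma v}+\tfrac12\ip{t}{\Sigma t}\Bigr).
\end{equation}
Thus $X\sim\N(\mu_{RCT}+\Sigma v,\Sigma)$ under $Q$. In particular, $X_{obs}$
has the same law under $Q$ as under $P$.

The weight $w$ is positive, square integrable, and a function of $X_{obs}$. It
therefore cancels in Bayes' rule, both for $Z=X_{obs}$ and for $Z=X$:
\[
\E_Q[D\mid Z]=\frac{\E_1[wD\mid Z]}{\E_1[w\mid Z]}=\E_1[D\mid Z].
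\]
So $Q$ is $X_{obs}$-ignorable, and $\E_Q[D\mid X]=\ip{\delta}{X}$. By
\eqref{eq:adjust} and Definition~\ref{def:unbiased}, both $\tau_{obs}$ and
$\lim\E[\hat\tau_{n,m,obs}]$ equal
\[
\E_Q[D]=\ip{\delta}{\mu_{RCT}+\Sigma v}
=\ip{\delta}{\mu}+\ip{\delta}{\Sigma v-\Delta}=\tau+B. \qedhere
\]
\end{proof}

\section{The example of the G-formula}\label{app:g}

Take $Z=X_{obs}$, which has a positive density in both populations. Let
$\mu_a(Z)=\E_1[Y(a)\mid Z]$, and let $\mathcal D_n$ be the trial sample. The
conditions below are Assumption~6 of CJVS, written for these response surfaces.
The verification is their bounded-convergence argument, included for
completeness. Throughout, $Z$ is drawn from $P$ independently of $\mathcal D_n$.

\begin{proposition}
Suppose that, for $a\in\{0,1\}$,
$R_{a,n}:=\E[\,|\hat\mu_{a,n}(Z)-\mu_a(Z)|\mid\mathcal D_n]\to0$ in probability,
and that $\E[\hat\mu_{a,n}(Z)^2\mid\mathcal D_n]\le C$ almost surely for all
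large $n$. Then the G-formula trained on $X_{obs}$ satisfies
Definition~\ref{def:unbiased}.
\end{proposition}

\begin{proof}
For large $n$, we have $\E|\mu_a(Z)|\le R_{a,n}+\sqrt C$, and $R_{a,n}$ is
finite with positive probability. Hence $\E|\mu_a(Z)|<\infty$. In turn,
$R_{a,n}\le\sqrt C+\E|\mu_a(Z)|$, so $\E[R_{a,n}]\to0$ by bounded convergence.
The two samples are independent and $h_Z=\mu_1-\mu_0$, so for every $m$,
\[
\bigl|\E[\hat\tau_{G,n,m}]-\tau_{obs}\bigr|
\le\E[R_{0,n}]+\E[R_{1,n}]\longrightarrow0. \qedhere
\]
\end{proof}

\section{Comments about the hypotheses}\label{app:hyp}

\paragraph{A trial nested in the target}
Suppose that $P_1=P(\,\cdot\mid S=1)$ with $\pi=P(S=1)>0$. Then
$\pi\,\E_1[e^{\ip{t}{X}}]\le\E[e^{\ip{t}{X}}]$ for all $t$. Under
Assumption~\ref{a:gauss} this reads $\pi\le e^{\ip{t}{\Delta}}$ for all $t$,
which forces $\Delta=0$. \citet[Remark~2]{damour} make the analogous observation
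about Gaussian covariates and strict overlap between treatment groups.

\paragraph{The hypothesis on the procedure}
In any proof of the theorem, this hypothesis must apply to the procedure as
trained on $X_{obs}$. Good behavior on the full vector $X$ is not enough. For
example, let $X=(X_1,X_2)\sim\N(0,I)$ in both populations, with $obs=\{1\}$,
$\delta=0$ and $Y=X_2+\varepsilon$ for an independent noise $\varepsilon$. Then
$\tau=B=0$. Assign treatment with probability $3/4$ if $X_2>0$ and $1/4$
otherwise. The regressions of $Y$ on $X$ are the same in the two arms, but the
regressions on $X_1$ are the constants $\pm1/\sqrt{2\pi}$. A G-formula built on
the latter returns $\sqrt{2/\pi}$. This cannot happen in a trial whose
assignment probabilities depend only on $X_{obs}$, where the regressions on
$X_{obs}$ in the two arms are the surfaces $\mu_a$ of Section~\ref{app:g}.

\end{document}
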